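# On Global Convergence of Randomized Lookahead in Regular Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient dynamics can cycle forever in nonconvex-nonconcave games, and the known guarantees for Lookahead are either local or rest on assumptions related to monotonicity. We construct one random schedule of nested Lookahead steps around projected gradient descent-ascent, with coordinate-wise interpolation weights. With exact gradients, it converges almost surely to a first-order equilibrium in every regular smooth zero-sum game on a box, from every initial point. Regularity is an explicit nondegeneracy condition that holds on an open dense set of games. The law of the schedule depends only on the players' dimensions, and the schedule never reacts to the observed gradients. We also identify the limits: unless the run starts at an equilibrium, the Morse index of its limit on the free coordinates equals the number of free maximizing coordinates. The guarantee is qualitative, and we prove no bound on the running time.

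## 1 INTRODUCTION

Generative adversarial networks (Goodfellow et al., 2014) and many related models are trained by solving a min-max problem that is neither convex nor concave. In smooth minimization over a box, projected gradient descent with a small learning rate approaches the stationary points of any objective. With two players, the standard gradient methods can instead be attracted to cycles that contain no stationary point (Hsieh et al., 2021; Letcher, 2021).

Lookahead (Zhang et al., 2019) often suppresses such behavior in practice (Chavdarova et al., 2021). Ha and Kim (2022) explained this locally. Under conditions on the unstable eigenvalues of a stationary point, which must in particular be non-real, hyperparameters fitted to those eigenvalues make the point stable. They also observed that Lookahead can stabilize points that are not Nash equilibria, and they asked whether their local guarantees lead to global ones for GANs.

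We give a global guarantee for all regular zero-sum games on a box. Our results are the following.

- **Stabilization without tuning.** We construct a game-independent random sequence of nested Lookahead optimizers. In a regular game, its late members almost surely attract to the equilibria with a particular Morse index, which we call *balanced*, and repel from all others. Real unstable eigenvalues are allowed.
- **No traps.** In a regular game, Lookahead steps can lead from any non-equilibrium point arbitrarily close to a balanced equilibrium.
- **Global convergence.** One random schedule converges almost surely in every regular game. It uses no Hessians, function values, tests, restarts or added noise. Each coordinate observes only its own partial derivative, and the coordinates share only the schedule.

The result shows what gradient steps and interpolation can achieve in principle, and it does not give a practical optimizer. The schedule uses deep nesting and separate weights for each coordinate. Its constants come from compactness arguments, and its rare exploratory steps amount to a blind search. The query lower bound of Bernasconi et al. (2026) indicates that no general guarantee should be expected to be efficient.

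Table 1 lists the results. Notation is collected in Appendix A, auxiliary facts in Appendix B, and all proofs in Appendix C.

**Table 1: New results.** The games are zero-sum on a box, and gradients are exact.

| Method | Games | Guarantee | Statement |
|---|---|---|---|
| Random nested Lookahead | Regular | Stabilizes exactly the balanced equilibria at late stages, a.s. | Theorem 5 |
| One random schedule | Regular | Converges a.s. from every start | Theorem 8 |
| The same schedule | Almost all two-team games with binary actions | Converges a.s. to a Nash equilibrium | Corollary 9 |
| One deterministic schedule | Almost all polynomial games | Converges from almost every start | Corollary 10 |

## 2 PRELIMINARIES

### 2.1 Zero-Sum Game Optimization

Let $d=m+n$. A *game* is a function $f:[0,1]^d\to\mathbb R$ with a Lipschitz Hessian. We write $z=(x,y)$, where $x\in[0,1]^m$ minimizes $f$ and $y\in[0,1]^n$ maximizes it. Let $S=\operatorname{diag}(s_i)$, with $s_i=1$ for $i\le m$ and $s_i=-1$ otherwise, and put $F=S\nabla f$. Distances are measured in the maximum norm.

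**Gradient Descent-Ascent** is the map

$$g(z)=\Pi(z-F(z)),\tag{1}$$

where $\Pi$ clips each coordinate to $[0,1]$. Any fixed learning rate can be absorbed into $f$ without affecting our assumptions.

**Definition 1** (Equilibrium). *An equilibrium is a fixed point $z^*$ of $g$, that is, a point satisfying both players' first-order optimality conditions. Its set of free coordinates is $I=\{i:0<z_i^*<1\}$.*

**Definition 2** (Regular game). *A game is regular if every equilibrium $z^*$, with Hessian $H=\nabla^2f(z^*)$, satisfies:*

1. *$F_j(z^*)\ne0$ for all $j\notin I$;*
2. *the block $H_{II}$ is nonsingular;*
3. *$H_{ij}\ne0$ for all $i\in I$ and $j\ne i$.*

**Proposition 1** (Genericity). *Regular games are open in the $C^2$ norm. For every game $f$, the game $f+\sum_ic_iz_i+\sum_{i<j}b_{ij}z_iz_j$ is regular for Lebesgue-almost every $(c,b)$.*

**Definition 3** (Balance). *A symmetric matrix indexed by $I$ is balanced if it is nonsingular and its number of negative eigenvalues equals the number of maximizing coordinates in $I$. An equilibrium is balanced if $H_{II}$ is balanced. This includes the case $I=\emptyset$.*

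In a regular game with $n=0$, the balanced equilibria are the strict local minima. At an interior equilibrium with $\nabla_y^2f\prec0$, balance is the strict local minimax condition of Jin et al. (2020).

**Lookahead (LA)** with weights $\alpha\in[0,1]^d$ turns a map $w$ into

$$\mathrm{LA}_\alpha(w)(z)=z+\operatorname{diag}(\alpha)\,(w(z)-z).\tag{2}$$

The usual optimizer is $\mathrm{LA}_\alpha(g^k)$ with equal weights. We allow nesting and scheduled hyperparameters.

**Definition 4** (Lookahead word). *A word is a finite expression built from $g$ by composition and the operations $\mathrm{LA}_\alpha$. Its length $|w|$ is the number of times it evaluates $g$.*

A word is a list of instructions that does not depend on the game. It maps the box into itself, fixes every equilibrium, and is continuous in its weights. If $F$ is $L$-Lipschitz, induction on the expression gives

$$\|w(z)-w(z')\|\le(1+L)^{|w|}\|z-z'\|.\tag{3}$$

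The same bound holds for each intermediate point computed by $w$. We write $g_i=\mathrm{LA}_{e_i}(g)$ for the word that updates only coordinate $i$, and $g_0=\mathrm{LA}_0(g)$ for the identity.

Near an equilibrium of a regular game, the projection is inactive on $I$ and pins the other coordinates. The Jacobian of $g$ at the equilibrium is therefore $\mathrm{Id}-R$, where the rows of $R$ are

$$R_i=s_ie_i^TH\quad(i\in I),\qquad R_j=e_j^T\quad(j\notin I).\tag{4}$$

Since $R$ is invertible, a regular game has finitely many equilibria.

### 2.2 Related Work

Chavdarova et al. (2021) brought Lookahead to games, with a separate weight for each player, and Pushkin and Barba (2021) studied its nested form for minimization. After the local and bilinear results of Ha and Kim (2022), global guarantees were given for cohypomonotone problems (Pethick et al., 2023) and monotone problems (Sanyal et al., 2026). Guarantees for other gradient methods also use global structure, such as a weak Minty solution (Pethick et al., 2022) or a one-sided Kurdyka–Łojasiewicz inequality (Zheng et al., 2023).

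The closest results without such structure use richer algorithms. Daskalakis et al. (2023) reach an equilibrium on a box, under regularity assumptions, with a second-order path-following method. Hu and Simchi-Levi (2026) use gradient and comparison oracles to converge almost surely to a calm local minimax point, provided one exists and the stationary points are nondegenerate. In finite games, regret testing finds equilibria by testing and resampling (Foster and Young, 2006; Germano and Lugosi, 2007). All these methods decide what to do from what they observe. To our knowledge, Theorem 8 is the first convergence guarantee for generic nonconvex-nonconcave games in which all steps and weights are drawn in advance.

Several ingredients are classical. Stabilization through separated scales goes back to Fisher and Fuller (1958), and Jin et al. (2020) used a limit of timescales to characterize stable points. Long inner loops for one player appear in unrolled GANs (Metz et al., 2017). Saddle points with a prescribed Morse index come from critical point theory (Conley and Zehnder, 1984; Lazer and Solimini, 1988). Our invariant boxes resemble sets closed under better replies (Ritzberger and Weibull, 1995), and minimal invariant sets are a standard device in fixed point theory (Kirk, 1965). The last step follows the pattern of annealing (Hajek, 1988) and of nonconvergence to unstable points (Pemantle, 1990).

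## 3 THE UNIVERSAL STABILIZER

We begin with a variant of an example of Letcher (2021), stated on $[-2,2]^2$ for convenience:

$$\min_x\max_y\ \tfrac34xy-\tfrac12x^2+\tfrac14x^4+\tfrac12y^2-\tfrac14y^4.\tag{5}$$

**Example 1** (Learning rates do not suffice). *The game in Equation 5 is regular, and its only equilibrium is the origin. A sequence of projected gradient steps, with arbitrary nonnegative learning rates for each coordinate and each step, converges to the origin only if it lands on it exactly.*

Thus simultaneous, alternating and two-timescale gradient steps all fail, however they are scheduled. Lookahead adds a new operation: each level of nesting changes the Hessian that the next level sees.

Given *horizons* $\theta_1,\dots,\theta_\ell\in[0,\infty)^d$ and a period $k$, set $\theta_{\ell+1}=0$ and $\eta_j=\theta_j/k+k^{-3/2}\mathbf 1$. Define

$$w_1=\mathrm{LA}_{\eta_1}(g),\qquad w_{j+1}=\mathrm{LA}_{\eta_{j+1}/(k\eta_j)}(w_j^k),\tag{6}$$

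where division is coordinate-wise. All weights lie in $(0,1)$ when $k$ is large. We call $w_{\ell+1}$ a *tower*. For a symmetric matrix $H$ indexed by $I$, let

$$\mathcal T_\theta H=\int_0^1He^{-u\Delta H}\,du,\qquad\Delta=S\operatorname{diag}(\theta),\tag{7}$$

with $S$ and $\theta$ restricted to $I$.

**Lemma 2** (The Lookahead transform).

*(a) Let $z^*$ be an equilibrium of a regular game, with Hessian $H$. The rows outside $I$ of a tower's Jacobian at $z^*$ are those of a diagonal matrix with entries in $[0,1)$. The $I\times I$ block is $\mathrm{Id}-k^{-3/2}SH^{(k)}$, where $H^{(k)}$ is symmetric and*

$$H^{(k)}\to\mathcal T_{\theta_\ell}\cdots\mathcal T_{\theta_1}H_{II}\qquad(k\to\infty),$$

*uniformly over bounded Hessians and horizons.*

*(b) If $\mathcal T_\theta H$ is nonsingular, then $H$ is nonsingular with the same inertia, and*

$$(\mathcal T_\theta H)^{-1}=H^{-1}+\psi(\Delta H)\Delta,\qquad\psi(t)=\frac1{1-e^{-t}}-\frac1t.$$

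*If $\theta$ is supported on a set $P$ of coordinates, the correction equals $\psi(\Delta_{PP}H_{PP})\Delta_{PP}$ on the $P\times P$ block and vanishes elsewhere.*

The transform preserves the Morse index, but it can move curvature between the players. Split the matrices by player:

$$H=\begin{pmatrix}A&B\\B^T&-C\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}U&Z\\Z^T&-V\end{pmatrix}.\tag{8}$$

We say that $H$ has *Nash type* if $A\succ0$ and $C\succ0$. The *defect* $p(H)$ is the number of nonpositive eigenvalues of $V$. For balanced $H$ with $A$ nonsingular, it equals the number of negative eigenvalues of $A$. A *round* $\mathcal R_\tau=\mathcal T_{\tau\mathbf 1_y}\mathcal T_{\tau\mathbf 1_x}$ gives horizon $\tau$ first to the minimizer and then to the maximizer.

**Lemma 3** (Curvature repair). *A round preserves nonsingularity and inertia. For almost every balanced $H$, the following hold for all large $\tau$:*

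- *if $p(H)>0$, then $p(\mathcal R_\tau H)<p(H)$;*
- *if $p(H)=0$, then $\mathcal R_\tau H$ has Nash type and defect $0$.*

The horizon only has to be large, and it need not match any frequency of the game. This is what makes a game-independent choice possible.

Lemma 3 excludes a null set of Hessians, which we avoid by randomization. Draw $\omega=(\omega_{ij})_{i\le j}$ uniformly from $\Omega=[0,1]^{d(d+1)/2}$. Let $\mathcal M_\omega$ apply the transforms with horizons $\omega_{ij}(e_i+e_j)$ for $i<j$, in a fixed order, followed by those with horizons $\omega_{ii}e_i$.

**Lemma 4** (Random mixing). *If $H$ is nonsingular and has no zero entry off its diagonal, then the law of $\mathcal M_\omega H$ is absolutely continuous on the symmetric matrices.*

Mixing followed by $d+1$ rounds gives the stabilizer. Put $\Lambda=4\exp(16(d+1)^2)$.

**Theorem 5** (Game-independent stabilization). *For each $J\ge1$ there are a word $G_J(\omega)$ whose weights are continuous in $\omega$, a radius $r_J>0$, and a set $\mathcal F_J$ of pairs $(\omega,f)$. They depend only on $(m,n,J)$ and have the following properties.*

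*(a) The set $\mathcal F_J$ is compact in $\Omega\times C^2$. On it, $f$ is regular, $F$ is $J$-Lipschitz, and the sets of balanced and unbalanced equilibria vary continuously.*

*(b) For every regular game $f$ and almost every $\omega$, we have $(\omega,f)\in\mathcal F_J$ for all large $J$.*

*(c) Let $\mathcal G_J(\omega)$ be the list of words $G_J(\omega)\circ g_i\circ g_j$ with $0\le i,j\le d$. Suppose that $(\omega,f)\in\mathcal F_J$, that $z^*$ is an equilibrium, and that $\|z-z^*\|\le r_J$.*

- *If $z^*$ is balanced, every $w\in\mathcal G_J(\omega)$ satisfies $\|w(z)-z^*\|\le\frac12\|z-z^*\|$.*
- *Otherwise, some $w\in\mathcal G_J(\omega)$ satisfies $\|w(z)-z^*\|\ge\Lambda\|z-z^*\|$.*

## 4 THE ABSENCE OF TRAPS

Theorem 5 helps only if balanced equilibria exist and can be reached. Brouwer's theorem supplies an equilibrium, but possibly one that the stabilizer repels. The zero-sum structure gives more. Call a set *invariant* if every word maps it into itself.

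**Lemma 6** (Invariant boxes). *In a regular game, every invariant closed box with more than one point contains a balanced equilibrium.*

In particular, every regular game has a balanced equilibrium, although it may have no local Nash or local minimax point.

A cycle can trap gradient steps, but interpolation fills in its interior. The proof of the next theorem shows that any trap for all Lookahead words must contain an invariant box.

**Theorem 7** (Reachability). *In a regular game, if $z$ is not an equilibrium, then the closure of $\{w(z):w\text{ is a word}\}$ contains a balanced equilibrium.*

## 5 GLOBAL CONVERGENCE

Fix a probability distribution $\mu$ on the countably many words with rational weights. We require that it give each such word positive mass and that $\mathbb E_\mu|w|<\infty$.

**The schedule.** Draw $\omega\in\Omega$ once. For $J=1,2,\dots$, run $T_J$ iterations of

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t\,w_t(z_t).\tag{9}$$

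Here $\alpha_t$ is uniform on $(0,1)$. With probability $p_J$ the word $w_t$ is drawn from $\mu$, and otherwise it is drawn uniformly from $\mathcal G_J(\omega)$. Given $\omega$, all draws are independent.

**Theorem 8** (Global convergence). *There are probabilities $p_J$ and stage lengths $T_J$, depending only on $(m,n)$ and the fixed distribution $\mu$, such that the following hold in every regular game.*

*(a) If $z_0$ is not an equilibrium, then $z_t$ converges almost surely to a balanced equilibrium. The sequence of all points at which gradients are evaluated has the same limit.*

*(b) For each balanced equilibrium $z^*$, the probability of converging to $z^*$ tends to $1$ as $z_0\to z^*$.*

A run started at an equilibrium stays there, so the schedule converges from every initial point. It never checks whether it has found a solution. It settles down because every word fixes the equilibria, and near a balanced equilibrium the frequent contractions outweigh the rare exploration.

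**Spurious stabilization.** Theorem 8 describes exactly the effect observed by Ha and Kim (2022), for this schedule. The limits are the balanced equilibria, and they need not be local Nash equilibria. Some such limits are unavoidable for any method that always converges to an equilibrium (Letcher, 2021). In Example 1, the only equilibrium is locally the worst point for each player.

**Two teams.** Suppose each coordinate belongs to a separate player with two actions, and the players form two teams with opposite payoffs. Then $f$ is multilinear, and its equilibria are exactly the mixed Nash equilibria. Gradient descent-ascent, extragradient and optimistic methods can all fail in two-team games (Kalogiannis et al., 2023).

**Corollary 9** (Two-team games). *In almost every two-team zero-sum game with two actions per player, the schedule converges almost surely to a Nash equilibrium from every initial point.*

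The randomness can also be fixed once and for all, at the price of excluding null sets.

**Corollary 10** (A deterministic schedule). *For each $(m,n)$ there is a deterministic sequence $(\alpha_t,w_t)$ with the following property. For every $D\ge2$, almost every polynomial game of degree at most $D$, and almost every $z_0$, Equation 9 converges to a balanced equilibrium.*

## 6 CONCLUSION

We showed that gradient steps and interpolation, scheduled without knowledge of the game, suffice for global convergence in regular zero-sum games on a box. Three questions remain open. The first is the running time, for which our proof gives no bound. The second is the extension to stochastic gradients and to non-isolated equilibria, both of which occur in GAN training. The third is the extension to general-sum games, where neither the inertia argument of Section 3 nor the Morse theory of Section 4 applies.

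# Supplementary Material

## A NOTATION

| Symbol | Definition |
|---|---|
| $\lVert\cdot\rVert$ | The maximum norm, or the matrix norm that it induces. |
| $\rho(M)$ | The spectral radius of $M$. |
| $\operatorname{pos}(M)$, $\operatorname{neg}(M)$ | The numbers of positive and negative eigenvalues of a symmetric $M$. |
| $\mathbf 1_x$, $\mathbf 1_y$ | The indicator vectors of the two players' coordinates. |
| $\mathcal E$, $\mathcal E_u$ | The sets of all equilibria and of unbalanced equilibria. |

## B USEFUL FACTS

We often use Haynsworth's formula: the inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and of its Schur complement.

**Lemma B.1** (Stiff limit). *As $\tau\to\infty$, let $P_\tau\to P$ be orthogonal projections and let $N_\tau\to N$ be symmetric matrices. Let $M_\tau$ be symmetric and commute with $P_\tau$. Assume that $M_\tau\succeq\tau\,\mathrm{Id}$ on $\ker P_\tau$ and that $M_\tau P_\tau\to0$. Let the columns of $E$ be an orthonormal basis of the range of $P$, and put $N_*=E^TNE$. Then, for large $\tau$,*

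$$\operatorname{pos}(M_\tau+N_\tau)\ge\dim\ker P+\operatorname{pos}(N_*).$$

*If $N_*$ is nonsingular, then $M_\tau+N_\tau$ is eventually nonsingular with $\operatorname{neg}(N_*)$ negative eigenvalues, and its inverse tends to $EN_*^{-1}E^T$.*

*Proof.* Choose convergent orthonormal bases of the kernel and range of $P_\tau$. The block of $M_\tau+N_\tau$ on the kernel is at least $(\tau-O(1))\mathrm{Id}$, the off-diagonal blocks are bounded, and the Schur complement tends to $N_*$. Apply Haynsworth's formula and block inversion. □

**Lemma B.2** (Null sets). *If a real analytic map $\mathbb R^a\to\mathbb R^b$ has a surjective derivative at some point, then preimages of null sets are null.*

*Proof.* Some $b\times b$ minor of the derivative is a nonzero analytic function, so it vanishes only on a null set. Near every other point, the map is a projection in suitable smooth coordinates. □

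**Lemma B.3** (Morse inequalities; Conley and Zehnder, 1984). *Let $\varphi$ be $C^2$ on a box $Q_x\times Q_y$ with nonempty interior, and let all its critical points be nondegenerate. Suppose that $s_i\partial_i\varphi$ is negative on the lower face and positive on the upper face of each coordinate $i$. Then $\varphi$ has a critical point of Morse index $\dim Q_y$.*

Indeed, the box is an isolating block for the flow of $-\nabla\varphi$, with exit set $Q_x\times\partial Q_y$. Its Conley index is therefore a pointed sphere of dimension $\dim Q_y$. The Morse inequalities bound the number of critical points of index $j$ from below by the $j$-th Betti number of this index.

## C OMITTED PROOFS

### C.1 Genericity and the Example

**Proof of Proposition 1.** Suppose games $f_k$ converge in $C^2$ to a regular game $f$, and each has an equilibrium $z_k$ violating Definition 2. A subsequence of $z_k$ converges to an equilibrium of $f$. By condition 1, its members eventually have the same free coordinates as the limit. They then satisfy all three conditions by continuity, a contradiction.

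For the second claim, call the perturbed game $\tilde f$, and fix a face of the box with free set $I$. Given $(z_I,c_{I^c},b)$, exactly one $c_I$ makes $\nabla_I\tilde f(z)=0$. This defines a $C^1$ map $(z_I,c_{I^c},b)\mapsto(c,b)$ between spaces of equal dimension, with Jacobian determinant $\pm\det\nabla^2_{II}\tilde f(z)$. Each equilibrium in the face gives a preimage of $(c,b)$.

The points violating condition 2 have a null image by Sard's theorem. The points violating condition 1 or 3 form a null set, because each violation determines one variable $c_j$ or $b_{ij}$ from the others. Their image is also null. There are finitely many faces. □

**Proof of Example 1.** Here $F=(\frac34y-x+x^3,\,-\frac34x-y+y^3)$. With $r^2=x^2+y^2$,

$$yF_1-xF_2=\tfrac34r^2+xy(x^2-y^2)\ge\tfrac34r^2-\tfrac14r^4,\qquad xF_1+yF_2\ge\tfrac12r^4-r^2.$$

The first bound is positive for $0<r^2<3$, and the second for $r^2>2$. So $F$ vanishes only at the origin. We also have $xF_1>0$ when $|x|=2$ and $yF_2>0$ when $|y|=2$, so no equilibrium lies on the boundary. The Hessian at the origin satisfies Definition 2.

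If $\|z\|\le\frac12$ and $|z_i|=\|z\|$, then $z_iF_i\le(\frac34-1+\frac14)z_i^2=0$. Hence no projected gradient step from such a point decreases $\|z\|$. □

### C.2 The Universal Stabilizer

**Proof of Lemma 2.** (a) The rows outside $I$ of the Jacobian of $g$ vanish. For $w_1$ they are those of $\operatorname{diag}(1-\eta_1)$, and each further level replaces an entry $a\in[0,1)$ by $1-\alpha+\alpha a^k\in[0,1)$. In particular, all these Jacobians are block triangular.

Restrict to $I$, and put $D_j=\operatorname{diag}(\eta_j)$ and $H_0=H_{II}$. Define

$$H_j=\frac1k\sum_{i=0}^{k-1}H_{j-1}(\mathrm{Id}-D_jSH_{j-1})^i.$$

These matrices are symmetric, and $\mathrm{Id}-(\mathrm{Id}-D_jSH_{j-1})^k=kD_jSH_j$. By induction and Equation 6, the free block of the Jacobian of $w_{j+1}$ is $\mathrm{Id}-D_{j+1}SH_j$. Since $kD_j\to\operatorname{diag}(\theta_j)$, the sums converge to the integrals in Equation 7, uniformly on bounded sets. Take $H^{(k)}=H_\ell$.

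(b) Put $M=\Delta H$ and $\phi(t)=(1-e^{-t})/t$, so that $\mathcal T_\theta H=H\phi(M)$. Both factors are nonsingular by assumption. The function $\phi$ is positive on $\mathbb R$ and commutes with complex conjugation. Near the spectrum of $M$ it therefore has a holomorphic square root that commutes with conjugation. Hermite interpolation gives a real polynomial $\sigma$ with $\sigma(M)^2=\phi(M)$. Since $HM=M^TH$, we obtain

$$\mathcal T_\theta H=\sigma(M)^TH\sigma(M),$$

so the inertia is preserved.

The formula for the inverse follows from $1/\phi(t)=1+t\psi(t)$. Finally, $M$ maps $\mathbb R^P$ into itself and acts there as $\Delta_{PP}H_{PP}$. The columns of $\Delta$ lie in $\mathbb R^P$, and those outside $P$ are zero. This gives the last claim. □

**Proof of Lemma 3.** If only one player has a nonzero horizon, then $\Delta H$ is block triangular with symmetric diagonal blocks, so its spectrum is real. Hence $\phi(\Delta H)$ is nonsingular, and the first claim follows from Lemma 2(b).

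In this proof, $m$ and $n$ count free coordinates. If either is zero, balance is equivalent to Nash type and there is nothing more to prove.

*Step 1: identities.* For nonsingular $H$, the block $A$ is invertible exactly when $V$ is, and $C$ is invertible exactly when $U$ is. In these cases,

$$A^{-1}=U+ZV^{-1}Z^T,\qquad C^{-1}=V+Z^TU^{-1}Z,$$

and $H$ is congruent to $A\oplus(-V^{-1})$ and to $U^{-1}\oplus(-C)$, respectively. For balanced $H$, this gives

$$\operatorname{neg}(A)=\operatorname{neg}(V),\qquad\operatorname{neg}(C)=\operatorname{neg}(U).\tag{10}$$

Let $h_\tau(a)=\tau/(1-e^{-\tau a})$. By Lemma 2(b), the first half of a round changes only the block $U$ of the inverse, and the second half changes only $V$. The new blocks are

$$U_1=h_\tau(A)-ZV^{-1}Z^T,\qquad V_1=h_\tau(C_1)-Z^TU_1^{-1}Z,\tag{11}$$

where $C_1^{-1}=V+Z^TU_1^{-1}Z$, provided that $V$ and $U_1$ are invertible. Note that $h_\tau>\tau$ on $(0,\infty)$, while $h_\tau\to0$ uniformly on compact subsets of $(-\infty,0)$.

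*Step 2: the exceptional set.* Outside a null set, $(A,V,Z)$ are smooth coordinates for $H$, with $A$ and $V$ invertible. Let $p=p(H)=\operatorname{neg}(A)\le n$. Let the $p$ columns of $E$ be an orthonormal basis of the negative eigenspace of $A$, and put

$$Y=Z^TE,\qquad\Sigma=Y^TV^{-1}Y.$$

For fixed $A$, the $n\times p$ matrix $Y$ is a surjective linear function of $Z$. Almost every $V$ has simple eigenvalues. By Fubini's theorem, we may therefore assume that $\Sigma$ is nonsingular and, if $p>0$, that $Y^T$ annihilates no eigenvector of $V$.

*Step 3: the first half.* Let $q=\operatorname{pos}(\Sigma)\le p$. Lemma B.1 shows that $U_1$ is invertible for large $\tau$, with $\operatorname{neg}(U_1)=q$ and $U_1^{-1}\to-E\Sigma^{-1}E^T$. Consequently,

$$C_1^{-1}\to\Gamma:=V-Y\Sigma^{-1}Y^T.$$

Apply Haynsworth's formula to each diagonal block of $\begin{pmatrix}V&Y\\Y^T&\Sigma\end{pmatrix}$. The Schur complements are $0$ and $\Gamma$, so $\operatorname{neg}(\Gamma)=p-\operatorname{neg}(\Sigma)=q$.

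By Equation 10, $C_1$ also has exactly $q$ negative eigenvalues. These therefore converge to negative limits, and their spectral projection converges to the negative spectral projection of $\Gamma$.

*Step 4: the second half.* Let the columns of $E'$ be an orthonormal basis of the negative eigenspace of $\Gamma$. Lemma B.1 applied to $V_1$ gives, for large $\tau$,

$$p(\mathcal R_\tau H)\le q-\operatorname{pos}(\Theta),\qquad\Theta=E'^TY\Sigma^{-1}Y^TE'.$$

If $q<p$, the defect has decreased. If $q=p>0$, then $\Sigma\succ0$ and $\Theta\succeq0$. Were $\Theta$ zero, an eigenvector $v$ of $\Gamma$ with negative eigenvalue would satisfy $Y^Tv=0$, and hence $Vv=\Gamma v$. Step 2 excludes this, so the defect decreases here too.

If $p=0$, then $q=0$, so $U_1\succ0$ and $V_1\succ0$. Equation 10 then shows that $\mathcal R_\tau H$ has Nash type. □

**Proof of Lemma 4.** The map $\omega\mapsto\mathcal M_\omega H$ is analytic on the whole parameter space. By Lemma B.2, it suffices to find one point where its derivative is surjective. Set to zero all parameters that involve an index outside $I$, and take the others small and positive. All intermediate matrices are then close to $H$, so we can work with their inverses.

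Recall that $\psi(t)=\frac12+\frac t{12}+O(t^3)$. For $i<j$, Lemma 2(b) shows that entry $(i,j)$ of the inverse is changed only by the transform with parameter $\omega_{ij}$. If $\tilde H$ is the matrix before that transform, the derivative of this entry in $\omega_{ij}$ is

$$\tfrac16s_is_j\tilde H_{ij}\,\omega_{ij}+O(\omega_{ij}^3)\ne0.$$

Entry $(i,i)$ is last changed by the transform with parameter $\omega_{ii}$, and its derivative in that parameter is $s_i/2+O(\omega_{ii})\ne0$. No entry depends on a parameter later than its own. The Jacobian is therefore triangular with nonzero diagonal. □

**Proof of Theorem 5.** Fix $J$. Each choice below is made for all of the finitely many sets $I$ at once.

*Step 1: the horizons.* Let $\nu_I$ be the standard Gaussian measure on symmetric matrices indexed by $I$. Choose $\tau_1$ so large that the conclusion of Lemma 3 fails at $\tau_1$ only on a set of balanced matrices of measure at most $2^{-J}/(d+2)$.

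The map $\mathcal R_{\tau_1}$ is analytic, and its derivative at $0$ is the identity. By Lemma B.2, it carries $\nu_I$ to an absolutely continuous measure. Choose $\tau_2$ in the same way for that measure, and continue up to $\tau_{d+1}$.

The defect is at most $d$. By inner regularity, there is thus a compact set $\mathcal C_{J,I}$ of nonsingular matrices with

$$\nu_I(\mathcal C_{J,I})\ge1-2^{-J}$$

whose balanced members have Nash type after these $d+1$ rounds. Its other members remain nonsingular and unbalanced.

*Step 2: the period.* Let $\mathcal K_{J,I}$ be the compact set of pairs $(\omega,H)$, with $H$ symmetric of size $d$, such that

$$\|H\|\le J,\qquad|H_{ij}|\ge1/J\ \ (i\in I,\ j\ne i),\qquad\mathcal M_\omega H_{II}\in\mathcal C_{J,I}.$$

On this set, $H_{II}$ is nonsingular and has the inertia of $\mathcal M_\omega H_{II}$. Its balanced and unbalanced parts are therefore both compact.

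Consider the tower whose horizons are those of $\mathcal M_\omega$ followed by those of the $d+1$ rounds. For fixed $I$ and $k$, its Jacobian $M$ is a continuous function of $(\omega,H)$. By Lemma 2(a), we can fix one large $k$ with the following two properties.

- On the balanced part, $\rho(M)<1$. Indeed, $SH^{(k)}$ is bounded and its symmetric part is uniformly positive definite for large $k$.
- On the unbalanced part, $\rho(M)>1$. Indeed, $H^{(k)}$ is nonsingular and its inertia differs from that of $S$. Hence $H^{(k)}+tS$ is singular for some $t>0$, and $M$ has the eigenvalue $1+k^{-3/2}t$.

*Step 3: the number of repetitions.* The Jacobian of $g_i$ is $X_i=\mathrm{Id}-e_iR_i$, with $R_i$ as in Equation 4. Put $X_0=\mathrm{Id}$.

On the unbalanced part, let $u$ be a complex left eigenvector of $M$ for an eigenvalue of modulus $\rho(M)$, and let $v\ne0$. By the block form in Lemma 2(a), some $i\in I$ has $u_i\ne0$. Since $R$ is invertible, some $j$ has $R_jv\ne0$. If $i=j$, then $u^Te_iR_iv\ne0$. Otherwise,

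$$u^Te_iR_ie_jR_jv=u_is_iH_{ij}\,R_jv\ne0.$$

Both $e_iR_i$ and $e_iR_ie_jR_j$ lie in the span of the products $X_aX_b$. Thus $\max_{a,b}|u^TX_aX_bv|>0$.

By compactness, this maximum is at least some $c>0$ over the unbalanced part, all such $u$ with $\ell^1$ norm $1$, and all unit vectors $v$. Hence

$$\max_{a,b}\|M^NX_aX_bv\|\ge c\,\rho(M)^N\|v\|.$$

Here $\rho(M)$ exceeds $1$ by a uniform margin. On the balanced part, $M^N\to0$ uniformly. Fix $N$ so that the displayed maximum is at least $(\Lambda+1)\|v\|$ on the unbalanced part, and all $\|M^NX_aX_b\|\le\frac14$ on the balanced part. Let $G_J(\omega)$ be the $N$-th power of the tower.

*Step 4: the games.* Let $\mathcal F_J$ consist of the pairs $(\omega,f)$ with the following properties.

1. The quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $J$.
2. Each equilibrium has $z_i^*\in[1/J,1-1/J]$ for $i\in I$, $|F_j(z^*)|\ge1/J$ for $j\notin I$, and $(\omega,\nabla^2f(z^*))\in\mathcal K_{J,I}$.
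3. Every $z$ satisfies $\operatorname{dist}(z,\mathcal E)\le J\|z-g(z)\|$.

By the Arzelà–Ascoli theorem, every sequence in $\mathcal F_J$ has a convergent subsequence. Along it, limits of equilibria are equilibria of the limiting game. Conversely, property 3 shows that every equilibrium of the limiting game is such a limit. Property 2 makes the free set and the balance eventually constant. All three properties pass to the limit, which proves (a).

A regular game satisfies property 1 for large $J$. It satisfies property 3 for large $J$ because $R$ is invertible at each equilibrium and the box is compact. By the Borel–Cantelli lemma, the matrices lying outside $\mathcal C_{J,I}$ for infinitely many $J$ form a null set. By Lemma 4, $\mathcal M_\omega H_{II}$ almost surely avoids that set at each of the finitely many equilibria. The remaining bounds in property 2 hold for large $J$ by Definition 2. This proves (b).

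Finally, properties 1 and 2 give a uniform radius around each equilibrium within which the projection is inactive on $I$ and pins the other coordinates. By Equation 3, all intermediate points of the words in $\mathcal G_J(\omega)$ stay within this radius if their input is close enough to $z^*$. There, these words have uniformly Lipschitz Jacobians. Choose $r_J$ so that their Taylor remainders are at most $\frac14\|z-z^*\|$ whenever $\|z-z^*\|\le r_J$. Step 3 now gives (c). □

### C.3 The Absence of Traps

**Proof of Lemma 6.** Let the box be $K=\prod_i[a_i,b_i]$, with center $c$, and put $P=\{i:a_i<b_i\}\ne\emptyset$. Invariance under $g$ gives $F_i\le0$ on the face $z_i=a_i$ if $a_i>0$, and $F_i\ge0$ on the face $z_i=b_i$ if $b_i<1$.

Let $\beta(t)=-\log t-\log(1-t)$. As a function of the coordinates in $P$, define

$$\varphi_\varepsilon=f+\sum_{i\in P}s_i\Big(\frac\varepsilon2(z_i-c_i)^2+\varepsilon^2\beta(z_i)\Big).$$

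For small $\varepsilon$, the sign conditions of Lemma B.3 hold on each face whose defining coordinate lies in $(0,1)$. They hold on the other faces after these are moved slightly inward, since $|\beta'|$ is unbounded at $0$ and $1$. By Sard's theorem, we can add a linear function of norm at most $\varepsilon$ that preserves these signs and makes all critical points nondegenerate.

Lemma B.3 gives a critical point $z^\varepsilon\in K$ whose index is the number of maximizing coordinates in $P$. It satisfies

$$F_i(z^\varepsilon)+\varepsilon^2\beta'(z_i^\varepsilon)=O(\varepsilon)\qquad(i\in P).\tag{12}$$

Let $z^\varepsilon\to z^*$ along a sequence $\varepsilon\to0$. For $i\in P$, Equation 12 gives $F_i(z^*)=0$ if $0<z_i^*<1$, $F_i(z^*)\ge0$ if $z_i^*=0$, and $F_i(z^*)\le0$ if $z_i^*=1$. The coordinates outside $P$ are fixed by $g$, by invariance. So $z^*$ is an equilibrium.

Its free set $I$ is contained in $P$. Otherwise, $F_i$ would vanish on all of $K$ for some $i\in I\setminus P$. Then $H_{ij}=0$ for $j\in P$, contrary to regularity.

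For $i\in I$, we have $\varepsilon^2\beta''(z_i^\varepsilon)\to0$. For $i\in P\setminus I$, Equation 12 gives $\varepsilon^2|\beta'(z_i^\varepsilon)|\to|F_i(z^*)|>0$. Since $\beta''\ge(\beta')^2$, it follows that $\varepsilon^2\beta''(z_i^\varepsilon)\to\infty$. The block of $\nabla^2\varphi_\varepsilon(z^\varepsilon)$ on $P\setminus I$ thus eventually has the inertia of $S$ on that set, and its Schur complement tends to the nonsingular matrix $H_{II}$. By Haynsworth's formula, $H_{II}$ is balanced. □

**Proof of Theorem 7.** Write $K(z)$ for the closure in the statement. It is invariant and contains $z$. Suppose it contains no balanced equilibrium. Choose $(\omega,J)$ with $(\omega,f)\in\mathcal F_J$, and choose $r\le r_J$ so that distinct equilibria are more than $2r$ apart. Let $Q$ be the compact set of points at distance at least $r$ from $\mathcal E$.

We first claim that $K(z')$ meets $Q$ for every non-equilibrium $z'\in K(z)$. This is clear if $z'\in Q$. The point $z'$ cannot lie within $r$ of a balanced equilibrium, because repeated contraction would put that equilibrium in $K(z)$. If $z'$ lies within $r$ of an unbalanced $z^*$, repeated expansion gives a word $w$ with $\|w(z')-z^*\|>r$. Interpolating between $z'$ and $w(z')$ gives a point at distance exactly $r$ from $z^*$, which lies in $Q$.

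By compactness and Zorn's lemma, there is a minimal closed invariant set $K\subseteq K(z)$ that meets $Q$. By the claim, $K(z')=K$ for every non-equilibrium $z'\in K$. Equation 2 then shows that $K$ contains the whole coordinate box spanned by $z'$ and any other point of $K$.

Since $\mathcal E$ is finite, it follows that non-equilibrium points are dense in $K$. Hence $K$ contains the box spanned by any two of its points. Replacing one coordinate at a time shows that $K$ is the product of its coordinate projections, and each projection is an interval. So $K$ is a box. It has more than one point, because $g$ moves every point of $Q$. Lemma 6 now puts a balanced equilibrium in $K$, a contradiction. □

### C.4 Global Convergence

**Proof of Theorem 8.** Shrink $r_J$ so that $(1+J)^{|w|}r_J\le2^{-J}$ for all $w\in\mathcal G_J(\omega)$. Choose $p_J\in(0,\frac12]$ with

$$p_J\,\mathbb E_\mu|w|\,\log(1+J)\le\tfrac1{16}.$$

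The *$J$-chain* is the Markov chain that follows the rule of stage $J$ forever. In Steps 2 and 3 we assume that $(\omega,f)\in\mathcal F_J$.

*Step 1: one iteration rarely moves much closer to a given point.* Suppose $z_t\ne z^*$, and let $\chi=\|z_{t+1}-z^*\|/\|z_t-z^*\|$. Condition on $z_t$ and $w_t$. A coordinate attaining $\|z_t-z^*\|$ shows that $\chi\ge|1+b\alpha_t|$ for some real $b$. For $u\le\frac12$, the event $|1+b\alpha_t|<u$ requires $|b|>\frac12$ and confines $\alpha_t$ to an interval of length $2u/|b|$. Therefore

$$\mathbb P(\chi<u)\le4u\quad(u>0),\qquad\mathbb E\max(0,-\log\chi)\le1+\log4<3.\tag{13}$$

In particular, a run started outside $\mathcal E_u$ almost surely never lands in $\mathcal E_u$.

*Step 2: capture.* Put $\xi_t=|w_t|\log(1+J)$ if $w_t$ is drawn from $\mu$, and $\xi_t=\log(1-\alpha_t/2)$ otherwise. These variables are independent and identically distributed, with mean at most $-\frac18+\frac1{16}=-\frac1{16}$. By the strong law of large numbers, there is an $\varepsilon_J>0$, independent of $(\omega,f)$, such that with probability at least $1-2^{-J}$,

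$$\varepsilon_J\exp(\xi_0+\dots+\xi_{t-1})\le r_Je^{-t/20}\qquad\text{for all }t\ge0.\tag{14}$$

Start the $J$-chain within $\varepsilon_J$ of a balanced $z^*$. By Theorem 5(c) and Equation 3, each iteration that starts within $r_J$ of $z^*$ multiplies the distance by at most $e^{\xi_t}$. On the event in Equation 14, induction gives

$$\|z_t-z^*\|\le r_Je^{-t/20}\qquad\text{for all }t\ge0.\tag{15}$$

On this event, every gradient is also evaluated within $2^{-J}$ of $z^*$. For words from $\mathcal G_J(\omega)$, this follows from the choice of $r_J$. For words from $\mu$, it follows from Equation 3 and Equation 14 at time $t+1$.

*Step 3: hitting.* Let $O$ be the union of the open $\varepsilon_J$-balls around the balanced equilibria. We show that the $J$-chain almost surely hits $O$ from every start outside $\mathcal E_u$.

Choose $r\le r_J$ so that distinct equilibria are at least $(4|\mathcal E|+2)r$ apart. Let $Q$ be the compact set of points at distance at least $r$ from $\mathcal E_u$. For each $z\in Q$, some word with rational weights sends $z$ into $O$. This follows from Theorem 7 and continuity, and it is trivial if $z$ is a balanced equilibrium. The same word works for nearby points and for $\alpha_t$ near $1$. By compactness, one iteration leads from $Q$ into $O$ with probability at least some $c>0$.

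Now suppose $0<\|z_t-z^*\|<r$ with $z^*\in\mathcal E_u$. With probability at least $1/(4(d+1)^2)$, the chain draws an expanding word from Theorem 5(c) together with $\alpha_t\ge\frac12$. In that case $\chi\ge(\Lambda-1)/2\ge\Lambda/4$. By Equation 13,

$$\mathbb E[\log\chi\mid z_t]\ge\frac{\log(\Lambda/4)}{4(d+1)^2}-3=1.$$

Since $\log\|z_t-z^*\|\le0$ on the box, optional stopping shows that the exit time from this ball has finite mean.

The exit lands in $Q$ with probability at least $\frac12$. To see this, condition on the current point and the drawn word. The next point is uniform on a segment that starts inside the ball. If the segment meets the $r$-ball of another equilibrium, its part outside the first ball has length at least $4|\mathcal E|r$. The other balls cover at most $2|\mathcal E|r$ of that length.

The probability of hitting $O$ is thus at least $c/2$ from every point outside $\mathcal E_u$. By Step 1, the chain stays outside $\mathcal E_u$. Lévy's zero-one law shows that the hitting probability is $1$.

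*Step 4: the stage lengths.* Put $t_1=0$, and suppose the starting time $t_J$ of stage $J$ has been fixed. Let $\delta_J=2^{-t_J^2}$. By Theorem 5(a), the triples $(\omega,f,z)$ with

$$(\omega,f)\in\mathcal F_J,\qquad\operatorname{dist}(z,\mathcal E_u)\ge\delta_J$$

form a compact set.

For fixed random draws, a finite trajectory is continuous in $(\omega,f,z)$, and so are the balanced equilibria. By Fatou's lemma, the probability of hitting $O$ by time $T$ is lower semicontinuous on this set. By Step 3, it increases to $1$ with $T$. The open sets on which it exceeds $1-2^{-J}$ form an increasing cover, so one time $T_J'$ works for all triples. Choose an integer

$$T_J>T_J'+20\max\{0,\log(r_J/\varepsilon_{J+1})\},$$

and put $t_{J+1}=t_J+T_J$. The radius $\varepsilon_{J+1}$ was fixed in Step 2 without reference to the stage lengths, so this definition is not circular.

*Step 5: proof of (a).* Fix a regular game and a non-equilibrium $z_0$. By Theorem 5(b), we may condition on an $\omega$ with $(\omega,f)\in\mathcal F_J$ for all large $J$.

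By Equation 13 and the Borel–Cantelli lemma, almost surely only finitely many iterations $t$ multiply the distance to some point of $\mathcal E_u$ by less than $2^{-t}$. These distances never vanish. Hence $\operatorname{dist}(z_t,\mathcal E_u)\ge2^{-t^2}$ for all large $t$, and every late stage starts at distance at least $\delta_J$ from $\mathcal E_u$.

By Steps 2 and 4, such a stage ends within $\varepsilon_{J+1}$ of a balanced equilibrium, except with probability at most $2\cdot2^{-J}$. By Step 2, a stage that starts within $\varepsilon_J$ of a balanced equilibrium keeps all its iterates and query points within $2^{-J}$ of it, except with probability at most $2^{-J}$.

These probabilities are summable. So, almost surely, each late stage stays within $2^{-J}$ of a balanced equilibrium. Consecutive stages share a point and $\mathcal E$ is finite, so this equilibrium is eventually the same.

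*Step 6: proof of (b).* Given $\gamma>0$, choose $J$ so that $2^{1-J}\le\gamma$ and so that, with probability at least $1-\gamma$, we have $(\omega,f)\in\mathcal F_{J'}$ for all $J'\ge J$.

By Equation 3, the first $t_J$ iterations multiply the distance to $z^*$ by at most an almost surely finite factor that does not depend on $z_0$. If $z_0$ is close enough to $z^*$, then $\|z_{t_J}-z^*\|\le\varepsilon_J$ with probability at least $1-\gamma$. By Equation 15 and the choice of the stage lengths, capture then succeeds in every later stage, except with probability at most $\sum_{J'\ge J}2^{-J'}\le\gamma$. The run therefore converges to $z^*$ with probability at least $1-3\gamma$. □

**Proof of Corollary 9.** Payoff tables correspond linearly and bijectively to multilinear functions $f$. The perturbations in Proposition 1 are multilinear, so Fubini's theorem shows that almost every such game is regular. Each player's payoff is affine in that player's own coordinate, so the first-order conditions are the Nash conditions. Apply Theorem 8. □

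**Proof of Corollary 10.** By Proposition 1 and Fubini's theorem, almost every polynomial of degree at most $D$ is regular. A regular game has finitely many equilibria. By Theorem 8 and Fubini's theorem again, almost every realization of the schedule converges to a balanced equilibrium for almost every pair $(f,z_0)$. Intersect these events over the countably many $D$, and fix one realization. □
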